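\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,sectsty}
\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{prop}{{\sc Proposition}}
\newtheorem{lemma}{{\sc Lemma}}
\newtheorem{defn}{{\sc Definition}}
\newtheorem{obs}{{\sc Observation}}
\newtheorem{example}{{\sc Example}}
\newenvironment{proof}{\noindent{\sl Proof\/}:\enspace}{\hfill$\blacksquare$\par\medskip}
\sectionfont{\centering\normalfont\scshape}
\subsectionfont{\centering\normalfont\scshape}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\head}[1]{\par\medskip\noindent\textsc{#1}\enspace}

\begin{document}
\title{{\sc Runner-Up Announcements and the Implementation of Assortative Matching}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a matching market in which workers' private types are distinct elements of a finite set, each firm observes its partner's type, and a misreport fails if the resulting matching is blocked. Dimitrov and Majumdar (2025) implement assortative matching by disclosing whole sets of reports, under a restriction on beliefs that their proof applies iteratively. We show that, when this iteration is carried to completion, a firm needs only the reports of its partner and of the next-ranked worker, its runner-up. We then dispense with their restriction. If lies that can never succeed are iteratively eliminated, announcing the runner-up's report alone leaves only truth-telling. When reports cannot coincide, we characterize all announcement rules with this property. With $n$ firms and $L$ types, the least number of messages is then $\lfloor (L-n)/2\rfloor+1$ for every firm but the lowest. With lies eliminated entry by entry, runner-up announcements also leave only truth-telling under deferred acceptance, in many-to-one markets with private preferences and several skills.
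\end{abstract}

\section{Introduction}

The theory of stable matching that goes back to Gale and Shapley (1962) takes for granted that agents know how good their potential partners are. Often, though, a firm has only a candidate's own account of her abilities and learns the truth once she starts to work. A clearinghouse that assigns better firms to workers who claim to be better then invites exaggeration.

Dimitrov and Majumdar (2025), henceforth DM, propose that the threat of rematching can keep such claims honest. In their model, workers report their types and are matched assortatively to firms of known quality. Each firm then observes its partner's type, and it blocks if it is certain that a worker employed by a lower firm is better. A misreport succeeds if it yields a better firm and the outcome is not blocked. The main theorem of DM says that no misreport succeeds when all reports are made public and beliefs satisfy \emph{nontrivial updating}: a firm that catches its partner lying believes that the lie would have improved her rank against truthful rivals. DM add that it is enough to show each firm its \emph{lower contour set}, which consists of all reports from its partner's downwards, while the partner's report alone is not enough.

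This theorem has three limitations. It discloses many reports, it rests on a restriction on beliefs that DM themselves regard as strong, and it concerns a single deviator who expects everybody else to be truthful. In this paper we address all three. The central figure is a firm's \emph{runner-up}, the worker ranked immediately below its partner.

We first keep DM's approach to beliefs. Their proof applies nontrivial updating iteratively, and we show that the iteration cannot be omitted (Proposition \ref{p:once}). When it is carried to completion, every mechanism that reveals the runner-up's report is incentive compatible (Theorem \ref{t:runner}). Both of DM's mechanisms are special cases, and all reports below the runner-up's are superfluous.

Our main result, Theorem \ref{t:main}, does without nontrivial updating. We start from firms that consider any misreporting possible, and we repeatedly discard the lies that cannot succeed against any remaining behavior of the other workers. If the announcements satisfy a condition that we call separation, \emph{every} lie is discarded. The truthfulness of the other workers thus becomes a conclusion. Announcing only the runner-up's report satisfies the condition. When reports cannot coincide, which is the setting of DM's main theorem, separation is also necessary.

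How coarse can the announcements be? With $n$ firms, $L$ types and no coinciding reports, both of DM's mechanisms send the top firm one of $\binom{L}{n}$ messages. We show that $\lfloor (L-n)/2\rfloor+1$ messages per firm suffice. No firm except the lowest can do with fewer, under any beliefs that make truthful reporting stable (Theorem \ref{t:count}). Under either of our two hypotheses on beliefs, runner-up announcements also withstand joint misreports without ties (Proposition \ref{p:joint}). Finally, we extend the elimination result to many-to-one markets in which workers have arbitrary private preferences and firms value different skills, treating each entry of a report as a separate claim (Theorem \ref{t:general}).

\subsection{Two Examples}

In both examples there are three firms, ranked $i_1,i_2,i_3$ from best to worst, and three workers. Types range from $1$ (worst) to $5$ (best). The true types of $(j_1,j_2,j_3)$ are $(4,3,2)$, and $j_3$ reports $5$. The mechanism matches $i_1$ with $j_3$, $i_2$ with $j_1$, and $i_3$ with $j_2$.

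\begin{example}\label{e:one}
{\rm Let all reports be public. Firm $i_1$ sees that its partner has lied. Suppose it believes that nobody under-reports and that the lie would have improved her rank against truthful rivals. The type assignments $(1,3,2)$ and $(4,1,2)$ both agree with these beliefs. The first keeps $i_1$ from blocking with $j_1$, and the second keeps it from blocking with $j_2$. Some further inference is needed, even under full disclosure.}
\end{example}

\begin{example}\label{e:two}
{\rm Now let each firm hear only its runner-up's report, so that $i_1$ hears ``$4$''. A worker of type $1$ can never lie successfully: any firm other than $i_3$ would see her type and know that everybody else is better. If type $1$ therefore tells the truth, then $j_1$, who reported $4$, is not of type $1$. Nor is she of type $2$, which is the type of $j_3$. So $i_1$ blocks with $j_1$, without forming any view about why $j_3$ lied. The same reasoning defeats every lie that improves the rank of type $2$, whatever the higher types report. One can then move on to type $3$, and so forth.}
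\end{example}

\subsection{Related Literature}

The model, the blocking notion and the idea of eliminating failed manipulations inductively are due to DM. Their Proposition 1 contains the observation that the lowest type cannot keep any firm but the lowest, which starts our induction. They also remark that nontrivial updating could be replaced by \emph{assuming} that each firm regards all workers other than its partner as truthful. Theorem \ref{t:main} derives this belief and, without ties, determines the announcements for which it can be derived.

Liu et al.\ (2014) define stability under incomplete information by iterated elimination of blocked outcomes. Chen and Hu (2023) allow for uncertainty on both sides, and Pomatto (2022) gives a foundation based on forward induction. Bikhchandani (2017) treats the case without transfers and also examines the ex post incentive compatibility of a centralized mechanism. Chakraborty et al.\ (2010) show that the existence of stable mechanisms depends on how much of the matching is observed. Our questions are which reports must be disclosed and whether any behavior other than truth-telling survives.

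The elimination procedures below are in the spirit of Pearce (1984). Retaining the last nonempty set of explanations is the best rationalization principle of Battigalli (1996). Induction from an extreme type is familiar from the unraveling arguments of Grossman (1981) and Milgrom (1981) and from Liu et al.\ (2014). The premise that agents avoid useless lies is related to the preference for honesty in Dutta and Sen (2012) and Kartik et al.\ (2014).

In Mylovanov and Zapechelnyuk (2017) the principal verifies claims after allocating a prize, and Bansal et al.\ (2026) embed the verification of priority claims in deferred acceptance. Our designer verifies nothing. The runner-up's report is a cutoff of the kind studied by Azevedo and Leshno (2016); Gonczarowski and Thomas (2022) discuss publishing cutoffs to describe a matching to participants. The multi-skill market of Section \ref{s:general} is the student placement model of Balinski and S\"onmez (1999) with self-reported scores.

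Section \ref{s:prelim} sets up the model. Section \ref{s:runner} works with nontrivial updating, and Section \ref{s:main} works without it. Section \ref{s:general} treats general markets and Section \ref{s:end} concludes. The four theorems are proved in the Appendix.

\section{Preliminaries}\label{s:prelim}

There are firms $I=\{i_1,\dots,i_n\}$ and workers $J=\{j_1,\dots,j_n\}$, where $n\ge2$. Everybody prefers any partner to none, and a matching $\mu$ pairs each firm with one worker.

\head{Types and Preferences:} It is commonly known that all workers prefer $i_k$ to $i_\ell$ when $k<\ell$. Only the order of workers' types matters, so we let $T=\{1,\dots,L\}$ with $L>n$. Firms prefer higher types. As in DM, a \emph{type assignment} is an injective map $w:J\to T$, and $\W$ is the set of these maps.

\head{Matching Mechanisms:} The set of admissible report profiles is either $\R=\W$, as in DM's Theorem 1, or $\R=T^n$, as in their Theorem 2. A statement covers both cases unless we say otherwise. We write $(r_{-j},t)$ for the profile $r$ with $j$'s entry replaced by $t$, and we compare profiles coordinatewise.

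Fix a tie-breaking order on $J$. Write $(t,j)\rhd(t',j')$ if $t>t'$, or if $t=t'$ and $j$ precedes $j'$. This is a strict linear order on $T\times J$, with weak version $\unrhd$. At $r\in T^n$ the workers are ranked by the pairs $(r(j),j)$, and the \emph{assortative rule} $\sigma$ gives $i_k$ the $k$-th worker in this ranking. The partner of an agent $a$ is $\sigma(r;a)$. For $w\in\W$, the matching $\sigma(w)$ is the unique stable matching under complete information.

A \emph{mechanism} $\langle\sigma,\alpha\rangle$ publishes $\sigma(r)$ and sends each firm $i$ a private message $\alpha_i(r)$ from an arbitrary set. For $i=i_k$ with $k<n$, the \emph{runner-up} of $i$ and her report are
\[
h_i(r)=\sigma(r;i_{k+1}),\qquad \rho_i(r)=r(h_i(r)).
\]

\begin{obs}\label{o:pass}
{\rm Let $r,r^0\in T^n$ differ only in $j$'s report, and suppose $j$ prefers $i=\sigma(r;j)$ to $\sigma(r^0;j)$. Some worker is then ahead of $j$ at $r^0$ and behind her at $r$. Hence $i\ne i_n$, and the runner-up is that worker or is ahead of her. It follows that
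\[
(r(j),j)\rhd(\rho_i(r),h_i(r))\rhd(r^0(j),j).
\]
In particular, $r(j)>r^0(j)$ and $\rho_i(r)\ge r^0(j)$.}
\end{obs}

\head{Information Structures:} A \emph{state} is a pair $(w,r)\in\W\times\R$. It is \emph{truthful} if $r=w$. The \emph{view} of firm $i$ consists of the matching, its message and its partner's type:
\[
v_i(w,r)=\bigl(\sigma(r),\ \alpha_i(r),\ w(\sigma(r;i))\bigr).
\]
An \emph{information structure} $\Pi$ attaches to each view $v$ of each firm $i$ a nonempty set $\Pi_i(v)\subseteq\W$ of assignments that give $i$'s partner her observed type.

\begin{defn}
Firm $i$ \textbf{blocks} the state $(w,r)$ with worker $g$ if $g$ prefers $i$ to $\sigma(r;g)$ and
\[
w'(g)>w(\sigma(r;i))\quad\text{for all }w'\in\Pi_i(v_i(w,r)).
\]
A state that no firm blocks is \textbf{stable}.
\end{defn}

Note that whether a firm blocks depends only on its view.

\begin{obs}\label{o:honest}
{\rm Suppose that $r\ge w$, that $i$'s partner $j$ is truthful, and that $w\in\Pi_i(v_i(w,r))$. Then $i$ does not block, because $w(g)\le r(g)\le r(j)=w(j)$ for every $g$ behind $j$.}
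\end{obs}

\begin{defn}
A \textbf{deviation} is a triple $(w,j,t)$ such that $w\in\W$, $r=(w_{-j},t)\in\R$, and $j$ prefers $\sigma(r;j)$ to $\sigma(w;j)$. Its state is $(w,r)$, and $\sigma(r;j)$ is the deviator's \textbf{employer}. A mechanism is \textbf{incentive compatible} under $\Pi$ if the state of every deviation is blocked.
\end{defn}

\subsection{Nontrivial Updating}

DM's mechanism, called AMIPA, announces all reports to all firms.\footnote{When reports coincide, we follow DM in treating their announcements as disclosing who made each announced report.} Their nontrivial updating assumption concerns a firm $i\ne i_n$ that is told its partner's report $t$ and observes her type $x$, where $t>x>1$. Such a firm considers only assignments in which some other worker's type lies in $\{x+1,\dots,t\}$.

Their proof uses two further inferences. Firms believe that nobody reports below her type. Moreover, a firm deletes an assignment once its partner's misreport has been shown to fail at that assignment (see Subcase A(ii) in the proof of their Statement B). We now make this reasoning explicit.

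Let $D$ be a set of deviations, and let $v$ be a view in which firm $i$ has partner $j$. Define $P_i(v;D)$ as the set of all $w'$ for which there is a state $(w',r')$ such that
\begin{equation}\label{eq:P}
v_i(w',r')=v,\qquad r'\ge w',\qquad\text{and}\qquad
\bigl[\,r'(j)=w'(j)\ \text{ or }\ (w',j,r'(j))\in D\,\bigr].
\end{equation}
At the state of a deviation in $D$, every firm's set contains the true assignment, by Observation \ref{o:pass}. Let $D_0$ be the set of all deviations.\footnote{DM's assumption also admits assignments at which the report $t$ merely equals a rival's type and either loses the tie or is inadmissible. The misreport fails at these assignments, so their deletion step removes them. We omit them from the outset.} Let $D_{s+1}$ consist of the deviations in $D_s$ whose states are stable when the information sets are $P_i(\cdot\,;D_s)$.

\begin{defn}
An information structure satisfies \textbf{iterated nontrivial updating} if $\Pi_i(v)\subseteq P_i(v;D_s)$ for all $i$, $v$ and $s$ such that $P_i(v;D_s)\neq\emptyset$.
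\end{defn}

Such structures exist, since the sets $P_i(v;D_s)$ are finite and nested. The next result generalizes Example \ref{e:one} and shows that one cannot stop at $D_0$.

\begin{prop}\label{p:once}
Let $n\ge3$ and $L\ge n+2$, and take any mechanism $\langle\sigma,\alpha\rangle$. If $\Pi_i(v)=P_i(v;D_0)$ whenever this set is nonempty, then the mechanism is not incentive compatible under $\Pi$.
\end{prop}

\begin{proof}
Let $w(j)=2$, give the other workers the types $3,\dots,n+1$, and let $r=(w_{-j},n+2)$. Then $j$ obtains $i_1$. For $g\ne j$, let $w^g$ be $w$ with $g$'s type lowered to $1$. We have $r\ge w^g$. Also $(w^g,j,n+2)\in D_0$, because a third worker still has a type above $2$. Thus $i_1$ considers $w^g$ possible and does not block with $g$. No other firm blocks, by Observation \ref{o:honest}.
\end{proof}

For AMIPA, the nonempty sets $P_i(v;D_0)$ satisfy DM's assumption, and the remaining information sets can be chosen to satisfy it too. DM's theorem must therefore be read with the iteration among its hypotheses, and we read it that way.

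\section{Runner-Up Announcements}\label{s:runner}

We say that $\alpha$ \emph{reveals the runner-up's report} if, for all $i\ne i_n$ and $r,r'\in\R$,
\[
\sigma(r)=\sigma(r')\ \text{ and }\ \alpha_i(r)=\alpha_i(r')\quad\Longrightarrow\quad\rho_i(r)=\rho_i(r').
\]
AMIPA and the lower contour set announcements have this property. So do the rules
\[
\alpha^{2}_i(r)=\{r(\sigma(r;i)),\rho_i(r)\}\qquad\text{and}\qquad\alpha^{1}_i(r)=\{\rho_i(r)\},
\]
under which $i_n$ receives no message.

\begin{theorem}\label{t:runner}
Suppose that $\alpha$ reveals the runner-up's report. Then $D_s=\emptyset$ for $s\ge n^2L$. Under any information structure satisfying iterated nontrivial updating, all truthful states are stable and the state of every deviation is blocked by the deviator's employer. In particular, $\langle\sigma,\alpha\rangle$ is incentive compatible.
\end{theorem}

The proof is in Appendix \ref{a:runner}. Under $\alpha^2$ a firm is told its partner's report, so it makes only the kinds of inference that DM's firms make. Under $\alpha^1$ it detects the lie indirectly, by finding its partner's type below the runner-up's report, and then reasons in the same way.

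DM use induction on the deviator's true rank. That argument needs the lower reports, since without them a firm can explain what it sees by an assignment in which its partner ranks even lower. We use induction on the firm the deviator \emph{obtains} and then on that firm's runner-up's report. Any explanation in which the runner-up has lied points to a deviation that comes earlier in this order. Our bound on the number of rounds is larger than the $n-1$ steps of DM's induction.

\section{Dispensing with Nontrivial Updating}\label{s:main}

Nontrivial updating asks a firm to rationalize its partner's lie. Example \ref{e:two} suggests that it should ask instead whether its \emph{runner-up} could have had a reason to lie. The premise is DM's behavioral postulate that a worker does not tell a lie that cannot succeed. We suppose that this is commonly believed, and that a firm keeps believing it of the other workers whatever it learns about its own partner.

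A \emph{lie} is a triple $(j,x,t)\in J\times T\times T$ with $t\ne x$, meaning that worker $j$ of type $x$ reports $t$. It is \emph{upward} if $t>x$. Given a set $\Lambda$ of lies, worker $g$ \emph{conforms to} $\Lambda$ at $(w,r)$ if $r(g)=w(g)$ or $(g,w(g),r(g))\in\Lambda$. Define $Q_i(v;\Lambda)$ as the set of all $w'$ for which there is a state $(w',r')$ such that
\begin{equation}\label{eq:Q}
v_i(w',r')=v\quad\text{and every worker other than $i$'s partner conforms to $\Lambda$ at $(w',r')$.}
\end{equation}

\begin{defn}\label{d:viable}
A lie $(j,x,t)\in\Lambda$ is \textbf{viable} in $\Lambda$ if there is a state $(w,r)$ with $w(j)=x$ and $r(j)=t$ such that
\begin{itemize}
\item every worker conforms to $\Lambda$,
\item $j$ prefers $\sigma(r;j)$ to $\sigma((r_{-j},x);j)$, and
\item the state is stable when the information sets are $Q_i(\cdot\,;\Lambda)$.
\end{itemize}
Let $\Lambda_0$ be the set of all lies, and let $\Lambda_{s+1}$ be the set of lies that are viable in $\Lambda_s$. Misreporting \textbf{unravels} if $\Lambda_s=\emptyset$ for some $s$.
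\end{defn}

The information sets in this definition contain $w$, so they are nonempty. The procedure starts with no restriction on beliefs: $Q_i(v;\Lambda_0)$ contains every assignment consistent with the partner's type. A lie is retained if it succeeds in even one state, however many other workers lie in that state.

If misreporting unravels, truth-telling is the only remaining behavior and the outcome is $\sigma(w)$. The firms' beliefs are then \emph{trusting}, by which we mean that $\Pi_i(v)=Q_i(v;\emptyset)$ whenever this set is nonempty. Under a trusting information structure every truthful state is stable, by Observation \ref{o:honest}.

\subsection{Separating Announcements}

Say that type $x$ is \emph{available} to worker $j$ at $r$ if, among the other workers, none reports $x$, at most $L-x$ report more than $x$, and at most $x-1$ report less than $x$. For $r\in\W$ the last two requirements hold automatically.

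\begin{defn}
The announcement rule $\alpha$ is \textbf{separating} if the following holds for all $i\ne i_n$ and all $r,r'\in\R$ with $\sigma(r)=\sigma(r')$: if some type $x$ is available to $i$'s partner at both profiles and
\[
\rho_i(r')<x<\rho_i(r),
\]
then $\alpha_i(r)\ne\alpha_i(r')$.
\end{defn}

In words, a firm must be able to tell on which side of its partner's type the runner-up's report lies. Every rule that reveals the runner-up's report is separating. This includes $\alpha^1$ and both of DM's rules.

\begin{theorem}\label{t:main}
\begin{itemize}
\item[(i)] Suppose that $\alpha$ is separating. Then misreporting unravels, with $\Lambda_L=\emptyset$. Under every trusting information structure, the state of every deviation is blocked by the deviator's employer, so $\langle\sigma,\alpha\rangle$ is incentive compatible.
\item[(ii)] Suppose that $\R=\W$ and $\alpha$ is not separating. Then some lie belongs to every $\Lambda_s$, and $\langle\sigma,\alpha\rangle$ is not incentive compatible under any trusting information structure.
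\end{itemize}
\end{theorem}

The proof is in Appendix \ref{a:main}. For $\R=\W$, the theorem says that separation, unraveling and incentive compatibility under trust are equivalent. Hence any mechanism that works when trust is assumed also generates that trust from unrestricted beliefs.

\subsection{The Number of Messages}

Let $\R=\W$ for the moment. AMIPA uses $\binom Ln$ messages, the lower contour set of $i_k$ takes $\binom{L-k+1}{n-k+1}$ values, and $\alpha^1$ uses $L-n+1$ messages. Separation allows a further saving, because adjacent runner-up reports can be pooled. For $k<n$ and either choice of $\R$, define the \emph{threshold rule} by
\[
C_k=\{n-k+2,\ n-k+4,\dots\}\cap\{1,\dots,L-k+1\},\qquad
\alpha^C_{i_k}(r)=\{c\in C_k\mid c\le\rho_{i_k}(r)\}.
\]
Firm $i_n$ receives no message.

\begin{theorem}\label{t:count}
Let $M=\lfloor(L-n)/2\rfloor+1$.
\begin{itemize}
\item[(i)] The threshold rule is separating. It uses at most $M$ messages per firm if $\R=\W$, and at most $M+1$ if $\R=T^n$.
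\item[(ii)] Suppose that $\langle\sigma,\alpha\rangle$ is incentive compatible under some information structure for which all truthful states are stable. Then $\alpha_i$ takes at least $M$ values for every $i\ne i_n$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{a:count}. Part (ii) does not depend on either elimination procedure, so no other theory of beliefs under which truthful states are stable can reduce the number of messages below $M$.

\subsection{Joint Misreports}

Announcements that involve only the partner and the runner-up have another advantage. A firm's view after a joint misreport can be reproduced by a single deviation, to which the firm is known to respond by blocking.

\begin{prop}\label{p:joint}
Suppose that $\alpha\in\{\alpha^1,\alpha^2,\alpha^C\}$ and $\Pi$ is trusting, or that $\alpha\in\{\alpha^1,\alpha^2\}$ and $\Pi$ satisfies iterated nontrivial updating. Let $(w,r)$ be a stable state with $r\in\W$ and $\sigma(r)\ne\sigma(w)$. Then some worker reports below her type and is strictly worse off than under $\sigma(w)$.
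\end{prop}

\begin{proof}
Let $i=i_k$ be the best firm whose partners under $\sigma(w)$ and $\sigma(r)$ differ. Put $g=\sigma(w;i)$, $j=\sigma(r;i)$ and $x=w(j)$. Then $x<w(g)$, and at $r$ worker $g$ is matched below $i$. Since $g$ has the $k$-th highest type, $w(g)\ge n-k+1$. It remains to show that $r(g)<w(g)$.

Suppose not. Then $y=\rho_i(r)\ge r(g)\ge w(g)$, so $\{1,\dots,y-1\}\setminus\{x\}$ has at least $n-k-1$ elements. Construct $r^*\in\W$ by keeping the top $k+1$ reports of $r$ and giving the remaining workers distinct reports from this set, in their original order. Then $w^*=(r^*_{-j},x)$ belongs to $\W$, and $(w^*,j,r(j))$ is a deviation because $x<y$. By Theorem \ref{t:runner} or Theorem \ref{t:main}(i), firm $i$ blocks $(w^*,r^*)$. Its view at $(w,r)$ is the same, so it blocks $(w,r)$, a contradiction.
\end{proof}

Among profiles without ties, therefore, exaggeration by any number of workers either leaves the matching unchanged or is blocked. Moreover, no coalition can reach a stable state that benefits one of its members and harms none, while the other workers are truthful.

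\section{General Preferences and Several Skills}\label{s:general}

So far each side has agreed on the ranking of the other. The unraveling argument does not depend on this. Let $I$ and $J$ now be arbitrary finite sets, with $L\ge|J|$.

\head{Types and Preferences:} There are $K\ge1$ skills. Firm $i$ has $q_i\ge1$ positions, finds all workers acceptable, and ranks them by their level in a commonly known skill $c(i)$. Each firm may value a different skill. The type of worker $j$ is
\[
w(j)=(w_0(j),w_1(j),\dots,w_K(j)),
\]
where $w_0(j)$ is a strict preference over the firms and remaining unmatched, and $w_c(j)\in T$ is her level in skill $c\ge1$. No two workers have the same level in the same skill. All entries are private and can be misreported, and reported levels may coincide.

\head{The Mechanism:} A report profile $r$ defines a market in which workers have their reported preferences and firm $i$ ranks them by the pairs $(r_{c(i)}(j),j)$. A matching that respects the capacities is \emph{$r$-stable} if, in this market, no worker prefers being unmatched to her assignment, and no worker prefers a firm that has a vacancy or ranks her above one of its employees. We use two classical facts.
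\begin{itemize}
\item[(F1)] There is an $r$-stable matching $\sigma(r)$ that every worker, by her reported preference, likes at least as much as any other $r$-stable matching. Worker-proposing deferred acceptance computes it (Gale and Shapley, 1962).
\item[(F2)] If $r$ and $\hat r$ differ only in $j$'s reported preference, then $r_0(j)$ does not rank $\sigma(\hat r;j)$ above $\sigma(r;j)$ (Dubins and Freedman, 1981; Roth, 1982, 1985).
\end{itemize}
The runner-up of firm $i$ is now the worker it ranks highest among those who report preferring $i$ to their assignment. The \emph{runner-up mechanism} publishes $\sigma(r)$ and tells each firm the name of its runner-up and her reported level in skill $c(i)$, or that it has no runner-up.

\head{Blocking and Lies:} A firm's view consists of the matching, its message and its employees' true levels in skill $c(i)$. Firm $i$ blocks with $g$ if $g$ truly prefers $i$ to her assignment, and either $i$ has a vacancy or it has an employee $j$ with $w'_{c(i)}(g)>w'_{c(i)}(j)$ for all $w'$ in its information set. A state is stable if no firm blocks and no worker truly prefers being unmatched.

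A lie is now a single false entry $(j,c,x,t)$, where $c\in\{0,\dots,K\}$, $x$ is the true value and $t\ne x$ is the reported one. A worker conforms to $\Lambda$ if all her false entries belong to $\Lambda$. In \eqref{eq:Q}, conformity is required of all workers not employed by $i$. In Definition \ref{d:viable}, worker $j$ uses her true preference to compare her assignment at $r$ with her assignment when that one entry is corrected. Thus an entry is falsified only if falsifying it can help. The sets $\Lambda_s$ and trusting information structures are defined as before.

\begin{theorem}\label{t:general}
Under the runner-up mechanism, $\Lambda_{L+1}=\emptyset$. The only remaining outcome is therefore the worker-optimal stable matching of the true market. Under every trusting information structure, truthful states are stable. Moreover, under such a structure, if a worker obtains a firm she prefers by falsifying any number of entries while the others are truthful, then that firm blocks.
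\end{theorem}

The proof is in Appendix \ref{a:general}. Each firm receives one name and one number, whatever the size of the market and the number of skills.

\section{Concluding Remarks}\label{s:end}

To discipline its partner, a firm needs to compare her true type with a single claim, that of the best worker who would like to replace her. This is so under DM's iterated reasoning, and it remains so when that reasoning is replaced by the elimination of lies that cannot succeed.

Several restrictions should be kept in mind. Our inductions use the finiteness of $T$ and the distinctness of true types. The two elimination procedures are different hypotheses about beliefs, and we do not claim that one implies the other. Like DM, we count a blocked outcome as a failure and do not model the rematching that follows. When reports may coincide, we have shown that separation is sufficient but not that it is necessary, and we have determined the least number of messages only to within one. Finally, our results do not cover privately known firm types, for which DM give a negative example.

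\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{t:runner}}\label{a:runner}

Consider a deviation $(w,j,t)$ with report profile $r=(w_{-j},t)$ and employer $i_k$. By Observation \ref{o:pass}, $k<n$. Define the \emph{index} of the deviation as $(k,(y,h))$, where $h=h_{i_k}(r)$ and $y=r(h)=w(h)$. The same observation gives $y\ge w(j)$, and so $y>w(j)$ because types are distinct. Order the indices lexicographically: a smaller $k$ comes first and, for equal $k$, the pair that is lower under $\rhd$ comes first. There are at most $n^2L$ indices.

\head{Step 1.} \emph{If $D_s\ne\emptyset$, then no deviation of least index in $D_s$ belongs to $D_{s+1}$.}

Let $(w,j,t)$ be such a deviation, with index $(k,(y,h))$. Put $i=i_k$ and $x=w(j)$, and let $v$ be $i$'s view. Take $w'\in P_i(v;D_s)$ together with a profile $r'$ as in \eqref{eq:P}. At $r'$ the matching and $i$'s message are unchanged. Hence $h$ is still the runner-up and $r'(h)=y$. It follows that $t'=r'(j)\ge y>x=w'(j)$. By \eqref{eq:P}, $(w',j,t')\in D_s$. Let $(k',(y',h'))$ be the index of this deviation.

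Let $B$ be the set of the $n-k$ workers behind $j$ at $r'$. For each $g\in B$,
\begin{equation}\label{eq:chain}
(t',j)\rhd(y,h)\unrhd(r'(g),g)\unrhd(w'(g),g).
\end{equation}
All members of $B$ are therefore behind $j$ at $(w'_{-j},t')$, which gives $k'\le k$. Minimality forces $k'=k$. The workers behind $j$ at $(w'_{-j},t')$ are then exactly those in $B$, so $h'\in B$. Now \eqref{eq:chain} gives $(y,h)\unrhd(w'(h'),h')=(y',h')$, and minimality forces equality. Thus $w'(h)=y>x$.

Since $w'$ was arbitrary, $i$ blocks with $h$ when its information set is $P_i(v;D_s)$. This proves Step 1. Each round removes at least one index while deviations remain, so $D_s=\emptyset$ for $s\ge n^2L$.

\head{Step 2.} Let $\Pi$ satisfy iterated nontrivial updating. Every deviation lies in $D_s\setminus D_{s+1}$ for some $s$, so its state is blocked under the sets $P_i(\cdot\,;D_s)$. These sets contain the true assignment. By Observation \ref{o:honest}, the blocking firm is the deviator's employer. That firm's set under $\Pi$ is contained in its set $P_i(\cdot\,;D_s)$, so it also blocks under $\Pi$.

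Finally, let $v$ be the view of a firm $i\ne i_n$ at a truthful state $(w,w)$. Since $w\in P_i(v;D_0)$, we have $\Pi_i(v)\subseteq P_i(v;D_0)$. Take $w'\in\Pi_i(v)$ and $r'$ as in \eqref{eq:P}. Every worker $g$ matched below $i$ satisfies
\[
w'(g)\le r'(g)\le\rho_i(r')=\rho_i(w)<w(\sigma(w;i)).
\]
So $i$ does not block. As $i_n$ never blocks, the state is stable.\hfill$\blacksquare$

\section{Proof of Theorem \ref{t:main}}\label{a:main}

\begin{lemma}\label{l:side}
Let $\alpha$ be separating, and let $\Lambda$ be a possibly empty set of upward lies, all told by types at least $x$. Consider a state $(w,r)$ and a firm $i\ne i_n$ whose partner $j$ has type $x$. Suppose that all workers other than $j$ conform to $\Lambda$ and that $\rho_i(r)\ge x$. Then $Q_i(v_i(w,r);\Lambda)$ contains $w$, and each of its elements $w'$ satisfies $w'(h_i(r))>x$.
\end{lemma}

\begin{proof}
The first claim is immediate from \eqref{eq:Q}. Take any state $(w',r')$ that gives $i$ the same view as $(w,r)$ and at which all workers other than $j$ conform to $\Lambda$. Since $w'(j)=x$, no other worker has type $x$. Those with lower types are truthful, and those with higher types report at least their types. Hence, for all $g\ne j$,
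\begin{equation}\label{eq:side}
r'(g)\ne x\qquad\text{and}\qquad\bigl[\,r'(g)>x\iff w'(g)>x\,\bigr].
\end{equation}
As $w'$ is injective, at most $L-x$ workers have types above $x$ and at most $x-1$ have types below $x$. By \eqref{eq:side}, $x$ is available to $j$ at $r'$.

This applies in particular to $(w,r)$ itself, so $x$ is available to $j$ at $r$ and $\rho_i(r)>x$. The profiles $r$ and $r'$ produce the same matching and the same message to $i$. Separation thus excludes $\rho_i(r')<x$. By \eqref{eq:side}, $\rho_i(r')>x$ and $w'(h_i(r))>x$.
\end{proof}

\head{Part (i).} We show by induction on $x\in T$ that $\Lambda_x$ contains only upward lies told by types at least $x$. By Observation \ref{o:pass}, a lie that improves a worker's match is upward. This gives the claim for $x=1$.

Suppose the claim holds for some $x<L$, and let $(j,x,t)\in\Lambda_x$. Take any state $(w,r)$ with $w(j)=x$ and $r(j)=t$ that meets the first two conditions of Definition \ref{d:viable}, and let $i=\sigma(r;j)$. Observation \ref{o:pass} gives $i\ne i_n$ and $\rho_i(r)\ge x$. By Lemma \ref{l:side}, $i$ blocks with its runner-up, so the third condition fails. No lie told by type $x$ is therefore viable in $\Lambda_x$, which proves the claim for $x+1$. Since type $L$ has no upward lie, $\Lambda_L=\emptyset$.

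Now take a deviation $(w,j,t)$ with report profile $r$ and employer $i$. By Observation \ref{o:pass}, Lemma \ref{l:side} applies with $\Lambda=\emptyset$ and $x=w(j)$. The set $Q_i(v_i(w,r);\emptyset)$ is nonempty, so it is $i$'s information set under any trusting structure. The lemma shows that $i$ blocks with its runner-up.

\head{Part (ii).} Let $i,r,r',x$ violate separation, and let $j$ be $i$'s partner. Put
\[
w=(r_{-j},x),\qquad w'=(r'_{-j},x),\qquad t=r(j).
\]
Both $w$ and $w'$ belong to $\W$, because $r,r'\in\W$ and $x$ is available to $j$ at both profiles. Since $t>\rho_i(r)>x$, the triple $(w,j,t)$ is a deviation with state $(w,r)$. We claim that this state is stable under $Q(\cdot\,;\Lambda)$ for every set $\Lambda$ of lies.

The state $(w',r')$ gives $i$ the same view as $(w,r)$, and all workers other than $j$ are truthful in it. So $w'$ belongs to $i$'s set. Under $w'$, every worker matched below $i$ has type at most $\rho_i(r')<x$. Hence $i$ does not block. Every other firm has the same view at $(w,r)$ as at the truthful state $(r,r)$. Its set contains the assignment $r$, under which its partner is better than all workers matched below it. So it does not block either, and the claim holds.

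Taking $\Lambda=\emptyset$ shows that incentive compatibility fails under every trusting information structure. The claim also shows that $(j,x,t)$ is viable in every set that contains it. This lie therefore belongs to every $\Lambda_s$.\hfill$\blacksquare$

\section{Proof of Theorem \ref{t:count}}\label{a:count}

Fix $i=i_k$ with $k<n$.

\head{Part (i).} Let $\sigma(r)=\sigma(r')$, let $x$ be available to $i$'s partner at both profiles, and suppose $\rho_i(r')<x<\rho_i(r)$. At $r$, at least $k$ other workers report more than $x$, so $k\le L-x$. At $r'$, at least $n-k$ other workers report less than $x$, so $n-k\le x-1$. Thus $n-k+1\le x\le L-k$.

Let $c$ be the element of $\{x,x+1\}$ that has the parity of $n-k$. Then $c\in C_k$ and $\rho_i(r')<c\le\rho_i(r)$. Hence $\alpha^C_i(r)\ne\alpha^C_i(r')$, and the rule is separating.

The number of messages is at most $|C_k|+1=\lfloor(L-n+1)/2\rfloor+1\le M+1$. If $\R=\W$, then $\rho_i(r)\le L-k$ for all $r$. Only $\lfloor(L-n)/2\rfloor$ thresholds can then be reached, so at most $M$ messages are used.

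\head{Part (ii).} The set $Y=\{n-k,\ n-k+2,\dots\}\cap\{1,\dots,L-k\}$ has $M$ elements. For $y\in Y$, define
\[
r^y(j_\ell)=\begin{cases}
L-\ell+1&\text{if }\ell<k,\\
y+1&\text{if }\ell=k,\\
y&\text{if }\ell=k+1,\\
n-\ell+1&\text{if }\ell>k+1.
\end{cases}
\]
These reports strictly decrease in $\ell$. So $r^y\in\W$, and $\sigma(r^y)$ matches $i_\ell$ with $j_\ell$ for every $\ell$.

Suppose that $\alpha_i(r^y)=\alpha_i(r^z)$ for some $z<y$ in $Y$. Since $n-k<z+1<y$, the profile $w=(r^y_{-j_k},z+1)$ belongs to $\W$, and $(w,j_k,y+1)$ is a deviation with state $(w,r^y)$. At this state, firm $i$ has the same view as at the truthful state $(r^z,r^z)$. Every other firm has the same view as at the truthful state $(r^y,r^y)$. Truthful states are stable, so no firm blocks $(w,r^y)$. This contradicts incentive compatibility. The $M$ messages $\alpha_i(r^y)$, $y\in Y$, are therefore distinct.\hfill$\blacksquare$

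\section{Proof of Theorem \ref{t:general}}\label{a:general}

The following lemma replaces Observation \ref{o:pass}. Its proof uses the standard device of moving the firm obtained by a manipulation to the top of the worker's list (Roth, 1982). It is closely related to the fact that deferred acceptance respects improvements in scores (Balinski and S\"onmez, 1999).

\begin{lemma}\label{l:da}
Let $r$ and $r^0$ differ only in the report of worker $j$, and let $r^0$ contain her true preference. Suppose she truly prefers $\sigma(r;j)$ to $\sigma(r^0;j)$. Then $i=\sigma(r;j)$ is a firm, it has a runner-up $h$ at $r$, and
\[
(r_{c(i)}(j),j)\rhd(r_{c(i)}(h),h)\rhd(r^0_{c(i)}(j),j).
\]
\end{lemma}

\begin{proof}
Worker $j$ likes $\sigma(r^0;j)$ at least as much as being unmatched, so $i$ is a firm. If $i$ has a runner-up, the first inequality follows from the $r$-stability of $\mu=\sigma(r)$.

Suppose that $i$ has no runner-up or that the second inequality fails. Obtain $\hat r$ from $r^0$ by letting $j$ declare $i$ to be her only acceptable firm. We check that $\mu$ is $\hat r$-stable. Worker $j$ has her first choice, and the other workers' assignments remain acceptable. Let $g\ne j$ report preferring a firm $i'$ to her assignment. By $r$-stability, $i'$ has no vacancy and ranks all its employees other than $j$ above $g$. These comparisons are the same at $\hat r$. If $i'=i$, then $i$ has a runner-up, who is $g$ or is ranked above $g$. By our supposition, $i$ ranks $j$ above that runner-up at $\hat r$, and hence above $g$. So $\mu$ is $\hat r$-stable.

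By (F1), $\sigma(\hat r;j)=i$. But $\hat r$ differs from $r^0$ only in $j$'s reported preference, and $r^0_0(j)$ ranks $i$ above $\sigma(r^0;j)$. This contradicts (F2).
\end{proof}

\head{Step 1.} We show by induction on $x\in\{1,\dots,L+1\}$ that $\Lambda_x$ contains no lie about a preference and no lie about a skill whose true level is below $x$. For $x=1$ this follows from (F2).

Suppose the claim holds for some $x\le L$, and let $(j,c,x,t)\in\Lambda_x$ with $c\ge1$. Take a state $(w,r)$ in which $j$ tells this lie and all workers conform to $\Lambda_x$. All reported preferences are then true. Let $r^0$ be $r$ with this entry corrected, and suppose $j$ prefers $i=\sigma(r;j)$ to $\sigma(r^0;j)$. By Lemma \ref{l:da}, $r_{c(i)}(j)\ne r^0_{c(i)}(j)$, so $c(i)=c$. The lemma also gives a runner-up $h$ with $r_c(h)\ge x$.

Let $(w',r')$ be any state that gives $i$ the same view and at which the workers not employed by $i$ conform to $\Lambda_x$. The message implies $r'_c(h)=r_c(h)\ge x$. Worker $h$ is not employed by $i$, so she conforms. If $w'_c(h)<x$, she would have reported this level truthfully, which is impossible. Also $w'_c(h)\ne w'_c(j)=x$. Hence $w'_c(h)>w'_c(j)$.

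At $(w,r)$ worker $h$ truly prefers $i$ to her assignment, so $i$ blocks with $h$. The lie is therefore not viable. This completes the induction and gives $\Lambda_{L+1}=\emptyset$.

\head{Step 2.} Let $\Pi$ be trusting. At a truthful state $(w,w)$, every firm considers $w$ possible and $\sigma(w)$ is $w$-stable. So the state is stable.

Now let $r$ differ from $w$ only in $j$'s report, and suppose $j$ truly prefers $i=\sigma(r;j)$ to $\sigma(w;j)$. Put $c=c(i)$. Lemma \ref{l:da} with $r^0=w$ gives a runner-up $h$ with $w_c(h)=r_c(h)\ge w_c(j)$. The inequality is strict because true levels are distinct. Firm $i$'s information set is $Q_i(v_i(w,r);\emptyset)$, since this set contains $w$. Each of its elements $w'$ satisfies
\[
w'_c(h)=r_c(h)>w_c(j)=w'_c(j).
\]
As $h$ is truthful, she prefers $i$ to her assignment. So $i$ blocks with $h$.\hfill$\blacksquare$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
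\item Azevedo, E. M. and J. D. Leshno (2016): ``A Supply and Demand Framework for Two-Sided Matching Markets,'' \emph{Journal of Political Economy}, 124, 1235--1268.
\item Balinski, M. and T. S\"onmez (1999): ``A Tale of Two Mechanisms: Student Placement,'' \emph{Journal of Economic Theory}, 84, 73--94.
\item Bansal, V., S. Ertemel, R. Kumar, and A. Pham (2026): ``Selective Verification in Centralized Admissions: Which Priority Claims Must Be Checked?'' arXiv:2610.10131.
\item Battigalli, P. (1996): ``Strategic Rationality Orderings and the Best Rationalization Principle,'' \emph{Games and Economic Behavior}, 13, 178--200.
\item Bikhchandani, S. (2017): ``Stability with One-Sided Incomplete Information,'' \emph{Journal of Economic Theory}, 168, 372--399.
\item Chakraborty, A., A. Citanna, and M. Ostrovsky (2010): ``Two-Sided Matching with Interdependent Values,'' \emph{Journal of Economic Theory}, 145, 85--105.
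\item Chen, Y.-C. and G. Hu (2023): ``A Theory of Stability in Matching with Incomplete Information,'' \emph{American Economic Journal: Microeconomics}, 15, 288--322.
\item Dimitrov, D. and D. Majumdar (2025): ``Incomplete Information and Matching of Likes: A Mechanism Design Approach,'' arXiv:2512.18764.
\item Dubins, L. E. and D. A. Freedman (1981): ``Machiavelli and the Gale-Shapley Algorithm,'' \emph{American Mathematical Monthly}, 88, 485--494.
\item Dutta, B. and A. Sen (2012): ``Nash Implementation with Partially Honest Individuals,'' \emph{Games and Economic Behavior}, 74, 154--169.
\item Gale, D. and L. S. Shapley (1962): ``College Admissions and the Stability of Marriage,'' \emph{American Mathematical Monthly}, 69, 9--15.
\item Gonczarowski, Y. A. and C. Thomas (2022): ``Structural Complexities of Matching Mechanisms,'' arXiv:2212.08709.
\item Grossman, S. J. (1981): ``The Informational Role of Warranties and Private Disclosure about Product Quality,'' \emph{Journal of Law and Economics}, 24, 461--483.
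\item Kartik, N., O. Tercieux, and R. Holden (2014): ``Simple Mechanisms and Preferences for Honesty,'' \emph{Games and Economic Behavior}, 83, 284--290.
\item Liu, Q., G. J. Mailath, A. Postlewaite, and L. Samuelson (2014): ``Stable Matching with Incomplete Information,'' \emph{Econometrica}, 82, 541--587.
\item Milgrom, P. R. (1981): ``Good News and Bad News: Representation Theorems and Applications,'' \emph{Bell Journal of Economics}, 12, 380--391.
\item Mylovanov, T. and A. Zapechelnyuk (2017): ``Optimal Allocation with Ex Post Verification and Limited Penalties,'' \emph{American Economic Review}, 107, 2666--2694.
\item Pearce, D. G. (1984): ``Rationalizable Strategic Behavior and the Problem of Perfection,'' \emph{Econometrica}, 52, 1029--1050.
\item Pomatto, L. (2022): ``Stable Matching under Forward-Induction Reasoning,'' \emph{Theoretical Economics}, 17, 1619--1649.
\item Roth, A. E. (1982): ``The Economics of Matching: Stability and Incentives,'' \emph{Mathematics of Operations Research}, 7, 617--628.
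\item Roth, A. E. (1985): ``The College Admissions Problem Is Not Equivalent to the Marriage Problem,'' \emph{Journal of Economic Theory}, 36, 277--288.
\end{list}

\end{document}
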